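# Similarity-preserving encodings of random data are not private

Claude

*Autonomous unpublished manuscript*

## Abstract

Carlini et al. (2021) broke NeuraCrypt by matching its shuffled encodings back to the original records. We prove that a polynomial-time attack of this kind works against every encoder that keeps a constant correlation with the pairwise similarities of a random dataset. The dataset is either $N$ records with $d\ge N^{\Omega(1)}$ independent uniform $\pm1$ or Gaussian attributes, or a dense random network. The encoder may be unbounded, may mix records, and may choose its output adversarially after reading the whole dataset.

At correlation $\rho$, the attack re-identifies an expected fraction $\rho^2-\varepsilon$ of the records, for any fixed $\varepsilon>0$. When $1/\rho^2$ is an integer, no attacker can guarantee more than $\rho^2$, even with unlimited time. The main ingredient is a polynomial-time additive approximation scheme for quadratic assignment when one matrix is random and the other is arbitrary.

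## 1 Introduction

An encoding scheme replaces sensitive records with items that are meant to be safe to publish and still useful for training. InstaHide [HSLA20] and NeuraCrypt [YEO+21] were two such proposals, and each fell to an attack tailored to its design [CDG+21, CGJ+21]. In a response printed in [CGJ+21], the NeuraCrypt authors attributed the break to their choice of activation function and asked for a general impossibility result.

The general barriers of [CDG+21, XSD24] rule out indistinguishability. A designer could concede this and still hope that matching encodings to people is computationally hard. For random high-dimensional data, we show that it is not hard whenever the encoding retains a constant share of the data's similarity structure.

### 1.1 Data and encoders

Call a random variable *standard* if it is uniform on $\{\pm1\}$ or is $\mathcal N(0,1)$, and fix one of these two choices. Fix also $\alpha\in(0,1]$. The data define a symmetric $N\times N$ similarity matrix $A$ with zero diagonal, in one of two ways.

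1. **Records.** The matrix $X\in\mathbb R^{N\times d}$ has independent standard entries and rows $x_i$, with $d\ge N^\alpha$. We set $A_{ij}=\langle x_i,x_j\rangle/\sqrt d$ for $i\ne j$.
2. **Networks.** The entries $A_{ij}$, $i<j$, are independent and standard. In the $\pm1$ case this is the random graph $G(N,1/2)$, and its vertices are the records.

An *encoder* is any randomized map from the entire dataset to $N$ items. We place no bound on its key length or running time.

### 1.2 Privacy Game

We use the matching game of [CGJ+21], known there as Challenge 1.

**Alice** encodes the data and shuffles the items, so that item $j$ belongs to record $\sigma(j)$.

**Bob** sees the data and the items, and outputs a permutation $\hat\sigma$. His score is $N\cdot\mathrm{ov}(\hat\sigma,\sigma)$, where $\mathrm{ov}$ is the fraction of positions on which two permutations agree. A random guess has expected score $1$.

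Bob starts from any nonzero matrix $B\in\mathbb R^{N\times N}$ that he can compute from the items, such as their inner products or a kernel matrix. Write $A^\sigma_{jl}=A_{\sigma(j)\sigma(l)}$. We measure the surviving structure by the kernel alignment [CSEK01]
$$\mathrm{align}(\sigma)=\frac{\langle A^\sigma,B\rangle}{\|A\|_F\|B\|_F}.$$

### 1.3 Results

In both theorems, the data follow either model of §1.1, the constants are fixed, and $N\to\infty$. The algorithm receives the data and $B$. With probability $1-o(1)$ over the data, it succeeds on **every** $B$, with failure probability at most $2^{-N}$ over its own coins. In particular, $B$ may depend on the data in any way.

**Theorem 1.** *For every $\varepsilon>0$, a randomized polynomial-time algorithm finds a permutation $\hat\sigma$ with*
$$\mathrm{align}(\hat\sigma)\ge\max_\sigma\mathrm{align}(\sigma)-\varepsilon .$$

An encoder can plant false matchings that align better than the true one. Bob can hedge against all of them at once.

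**Theorem 2.** *For every $\rho,\varepsilon\in(0,1]$, a randomized polynomial-time algorithm finds a distribution $\mu$ on $O(1)$ permutations such that*
$$\mathbb E_{\hat\sigma\sim\mu}\,\mathrm{ov}(\hat\sigma,\sigma)^2\ge\rho^2-\varepsilon\qquad\text{for every $\sigma$ with }\mathrm{align}(\sigma)\ge\rho .$$
*If the true matching has alignment at least $\rho$, a draw from $\mu$ therefore has expected score at least $(\rho^2-\varepsilon)N$. Some permutation in its support scores at least $(\rho-\sqrt\varepsilon)N$.*

Section 3 shows that the fraction $\rho^2$ is optimal whenever $1/\rho^2$ is an integer, and that the fraction $\rho$ is always optimal.

For example, suppose Alice flips any $1\%$ of the vertex pairs of $G(N,1/2)$ and removes the names. Bob restores $96\%$ of the names in expectation. If she flips $49\%$, he still restores a constant fraction.

Alignment also follows from a standard kind of usefulness. As in the example of [CDG+21], let the attributes be the values of $d$ balanced, independent concepts that Bob can evaluate on raw records.

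**Corollary 3.** *Consider $\pm1$ records and fix $\gamma,\kappa,\varepsilon>0$. Suppose Bob can efficiently compute $m\le\min(\kappa d,\gamma N/2)$ features of each item. Suppose that linear functions of these features predict the $d$ concepts with mean squared error at most $1-\gamma$, averaged over items and concepts. Then, outside an event of probability $o(1)$ over the data, Bob achieves expected score at least $(\gamma^2/(4\kappa)-\varepsilon)N$ in polynomial time.*

This covers kernel methods trained on $m$ known items $z_1,\dots,z_m$, for any efficiently computable kernel $k$ and any training rule. Their predictors are linear in the features $k(z_t,\cdot)$.

| Work | Released side | Correlation | Time |
|---|---|---|---|
| [DL22] | Gaussian network with independent noise | any constant | polynomial |
| [Li24] | the same, with corrupted principal minors of order $o(N/\log^{20}N)$ | any constant | polynomial |
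| [NSX26] | rotated Gaussian records with independent noise | above a fixed threshold | polynomial |
| [HJLL26] | correlated random geometric graph | any constant | polynomial |
| [AFK02] | arbitrary bounded matrix | any constant | $N^{O(\log N)}$ |
| **This paper** | **arbitrary matrix** | **any constant** | **polynomial** |

*Table 1: Matching algorithms, by what they assume about the release.*

Table 1 lists the closest work. The first four results recover the matching exactly, which is impossible against a general encoder. In addition, [NSX26, HJLL26] allow polylogarithmic dimension, [Li24] allows corruption on both sides, and [AFK02] needs no randomness in $A$. Li [Li24] asks whether efficient random graph matching can tolerate a small fraction of adversarial changes. For changes to one side, Theorem 2 tolerates any fraction bounded below $1/2$. To our knowledge, the best previous running time for the task of Theorem 1 was the quasi-polynomial bound of [AFK02].

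## 2 Our Attack

The attack has three stages.

1. **Recover short candidate lists (§2.1).** Bob guesses a constant number of true pairs. They turn the matching problem into an overdetermined search for a hidden linear map, which a semidefinite program solves weakly.
2. **Boost to a near-optimal matching (§2.2).** He repeats the first stage until the lists capture almost all of the alignment, and then optimizes within them. This proves Theorem 1.
3. **Hedge between matchings (§2.3).** He runs that algorithm on a sequence of matrices of his own making. This proves Theorem 2.

**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm, $D_R$ for the coordinate projection onto a set $R$, and $C$ for absolute constants. Inner products and Frobenius norms of tuples of matrices run over all entries. A random array $S$ is *$\lambda$-subgaussian* if $\mathbb E e^{\langle S,E\rangle}\le e^{\lambda^2\|E\|_F^2/2}$ for all $E$.

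To *guess* is to choose uniformly among polynomially many options. Bob abandons a run if a program is infeasible or a list exceeds its size bound. We treat convex programs and eigendecompositions as solved exactly; inverse-polynomial accuracy suffices. The proofs of Lemmas 4, 6, 8 and 9 are in Appendix A.

**Lemma 4.** *With probability $1-o(1)$, the following hold uniformly.*

- (a) *Every row satisfies $\frac1N\sum_lA_{il}^2=1+o(1)$ and $\frac1N\sum_le^{|A_{il}|}\le4$. Distinct rows have inner product $o(N)$.*
- (b) *$\|A\|=o(N)$.*
- (c) *$\langle A^\sigma,A^\pi\rangle=(\mathrm{ov}(\sigma,\pi)^2+o(1))N^2$ for all permutations $\sigma,\pi$.*
- (d) *For records, $\|X\|\le\sqrt N+C\sqrt d$, $\|x_i\|^2=(1+o(1))d$, and $|\langle x_i,x_j\rangle|\le d^{2/3}$ for $i\neq j$. If $d\le N$, all entries of $X$ are at most $\log N$ in absolute value.*

We use two simple facts.

**(F1)** Among unit vectors with pairwise inner products $o(1)$, at most $2/c^2$ have inner product at least a constant $c>0$ with a given unit vector. Indeed, the sum of $s$ such vectors has squared norm between $s^2c^2$ and $s+o(s^2)$.

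**(F2)** Fix $P\subseteq[N]$. Condition on the data outside $P$, meaning the records in $P^c$ or the network induced on $P^c$. Then $D_PAD_{P^c}$ is $\lambda$-subgaussian, with $\lambda=1$ for networks and $\lambda=\|D_{P^c}X\|/\sqrt d$ for records. Under (d), $\lambda\le C+\sqrt{N/d}$.

For a partial matching $\pi$, that is, an injection from some of the items to the records, put
$$F^\pi_{ij}=\frac1N\sum_{l\in\operatorname{dom}\pi}A_{i\pi(l)}B_{jl},\qquad \mathrm{val}(\pi)=\frac1N\sum_{j\in\operatorname{dom}\pi}F^\pi_{\pi(j)j}.$$

**Reduction to bounded entries.** Scale $B$ so that $\|B\|_F=N$. Then $\mathrm{val}$ and $\mathrm{align}$ agree on permutations up to $o(1)$. Symmetrizing $B$ and erasing its diagonal leaves $\mathrm{val}$ unchanged and does not increase the norm.

At most $N^2/h^2$ entries exceed $h$ in absolute value. By Hölder's inequality and (a), erasing them changes every value by at most
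$$N^{-2}\|B\|_F\Big(\frac{N^2}{h^2}\sum_{i,l}A_{il}^4\Big)^{1/4}\le C/\sqrt h.$$
Take $h$ to be a large constant and divide $B$ by $h$. For Theorem 1, it now suffices to maximize $\mathrm{val}$ within an arbitrarily small constant when $B$ is symmetric, has zero diagonal, and has entries in $[-1,1]$. We assume this in §2.1 and §2.2.

### 2.1 Recover short candidate lists

#### 2.1.1 Decode a hidden linear map

Let $S=(S_1,\dots,S_K)$ consist of $n\times n$ matrices and $T=(T_1,\dots,T_K)$ of $n'\times n'$ matrices. We seek a matrix $Q$ with $\|Q\|\le1$ that makes $\sum_k\langle S_k,QT_kQ^\top\rangle$ large.

We relax $Q$ to a *channel*: a finite family $\mathcal Z=(Z_a)$ of $n\times n'$ matrices with $\sum_aZ_aZ_a^\top\preceq I$ and $\sum_aZ_a^\top Z_a\preceq I$. These constraints come from the noncommutative Grothendieck relaxation [NRV14]. For any finite family, set
$$\mathcal Z(S)=\Big(\sum_aZ_a^\top S_kZ_a\Big)_{k\le K},\qquad J_{\mathcal Z}=\sum_a\operatorname{vec}(Z_a)\operatorname{vec}(Z_a)^\top .$$
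A channel with small $\|J_{\mathcal Z}\|_F$ is spread over many directions and singles out no solution. We need such channels to have low value, whatever $T$ is.

**Definition.** The tuple $S$ is *$(\zeta,c)$-rigid on* $\Omega\subseteq[n]\times[n']$ if every channel supported on $\Omega$ with $\|J_{\mathcal Z}\|_F\le cn$ satisfies $\|\mathcal Z(S)\|_F\le\zeta\sqrt{Kn}$.

Rigidity does not mention $T$. This is why we will need no assumption about the encoder.

**Lemma 5.** *Let $S$ be $(\zeta,c)$-rigid on $\Omega$ and let $\|T\|_F\le\sqrt{Kn}$. In polynomial time one can find an orthonormal basis of $\mathbb R^{n\times n'}$ with the following property. If $Q$ is supported on $\Omega$, $\|Q\|\le1$, and $\sum_k\langle S_k,QT_kQ^\top\rangle\ge2\zeta Kn$, then $|\langle Z,Q\rangle|\ge c\sqrt n$ for some basis element $Z$.*

*Proof.* Consider the matrices $J_{\mathcal Z}$ of channels supported on $\Omega$ with $\langle\mathcal Z(S),T\rangle\ge2\zeta Kn$. Apart from $J\succeq0$, every constraint is a linear equation or linear matrix inequality in $J$. By Cauchy–Schwarz and rigidity, every feasible $J$ has $\|J\|_F>cn$.

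Compute the feasible $J^*$ of least Frobenius norm and output its eigenbasis. For $q=\operatorname{vec}(Q)$, the matrix $qq^\top$ is feasible. Minimality over a convex set gives
$$q^\top J^*q\ge\|J^*\|_F^2\ge c^2n^2 .$$
Since $\operatorname{tr}J^*\le n$, some unit eigenvector has squared inner product at least $c^2n$ with $q$. ∎

The use of a least-norm solution to correlate with every feasible point is taken from list-decodable regression [KKK19, RY20]. We use it twice more below.

The next lemma says that a random tuple is rigid once it has many more entries than the hidden map has unknowns. Part (i) is related to the fact that random tuples are quantum expanders [Pis14].

**Lemma 6.** *For all $\lambda\ge1$ and $\zeta\in(0,1)$ there are $c,\eta>0$ and $K_0$ such that the following holds. If $\sqrt n\,S$ is $\lambda$-subgaussian, then with probability $1-o(1)$ as $n\to\infty$:*

- (i) *if $K=K_0$, then $S$ is $(\zeta,c)$-rigid on $[n]\times[n']$ for every $n'$;*
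- (ii) *if $K=1$, then $S$ is $(\zeta,c)$-rigid on every $\Omega\subseteq[n]^2$ with $|\Omega|\le\eta n^2$.*

We use these two lemmas to prove the following weak attack.

**Proposition 7.** *For every $\varepsilon\in(0,1)$ there are $c_1>0$ and a randomized polynomial-time algorithm that assigns to each item $j$ a list $L_j$ of $O(1)$ records. With probability $1-o(1)$ over the data, it has the following property. For every $B$ as above and every partial matching $\pi$ with $\mathrm{val}(\pi)\ge\varepsilon$, with probability at least $N^{-O(1)}$ we have $\pi(j)\in L_j$ for at least $c_1N$ items $j\in\operatorname{dom}\pi$.*

For the analysis only, rename the items so that $\pi$ is the identity on a set $R$. For $R'\subseteq R$, write $\mathrm{val}(R')$ and $F^{R'}$ for the quantities of the restriction. The proof has two cases, separated by a constant $C_0$ that is fixed in §2.1.3.

#### 2.1.2 Attack networks, and records with $N<C_0d$

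Here Bob reduces the number of unknowns.

**Find a sparse support.** Let $R_0\subseteq R$ maximize $\mathrm{val}(R_0)-\varepsilon|R_0|/(2N)$. Then $\mathrm{val}(R_0)\ge\varepsilon/2$. Comparing $R_0$ with $R_0\setminus\{j\}$ shows that $F^{R_0}_{jj}\ge\varepsilon/4$ for all $j\in R_0$.

Bob draws $m$ independent uniform items $t_1,\dots,t_m$. For each, he guesses whether it lies in $R_0$ and, if so, its record. (Enumerating a constant number of such seeds is also the first step of [DL22].) He sets
$$f_{ij}=\frac1m\sum_{s\le m}\mathbf 1[t_s\in R_0]\,A_{it_s}B_{jt_s},\qquad\Omega=\{(i,j):f_{ij}\ge\varepsilon/8\}.$$
With correct guesses, $f_{ij}$ has mean $F^{R_0}_{ij}$ and variance at most $2/m$. Also $\|F^{R_0}\|_F\le\|A\|\|B\|_F/N=o(N)$. Hence
$$\mathbb E|\Omega|\le\Big(\frac{128}{m\varepsilon^2}+o(1)\Big)N^2,\qquad\Pr[(j,j)\notin\Omega]\le\frac{128}{m\varepsilon^2}\quad\text{for }j\in R_0 .$$

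Take $c,\eta$ from Lemma 6 with $\zeta=\varepsilon/64$ and $\lambda=C+\sqrt{C_0}$, and let $m$ be a large constant. With probability at least $1/2$, we have $|\Omega|\le\eta N^2$, and $R_1=\{j\in R_0:(j,j)\in\Omega\}$ omits at most $\varepsilon N/16$ elements of $R_0$. By (a), each omission changes the value by at most $4/N$. So $\mathrm{val}(R_1)\ge\varepsilon/4$.

**Decode.** Bob picks a uniformly random set $P$ of records and puts
$$S=D_PAD_{P^c}/\sqrt N,\qquad T=B/\sqrt N.$$
By (F2), Lemma 6(ii) and Markov's inequality, the following holds with probability $1-o(1)$ over the data. For all but an $o(1)$ fraction of the sets $P$, the matrix $S$ is $(\zeta,c)$-rigid on every support of size at most $\eta N^2$.

Let $Q=D_{R_1}$. Over the choice of $P$, the quantity $\langle S,QTQ^\top\rangle$ has mean $N\,\mathrm{val}(R_1)/4\ge\varepsilon N/16$ and never exceeds $2N$. It is therefore at least $2\zeta N$ with probability at least $\varepsilon/64$. When this happens and $S$ is rigid, Lemma 5 applies. Bob guesses a basis element and its sign, and obtains $Z$ with $\|Z\|_F=1$ and $\sum_{j\in R_1}Z_{jj}\ge c\sqrt N$.

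Let $L_j=\{i:Z_{ij}\ge c/(2\sqrt N)\}$. Diagonal entries below this threshold contribute at most $c\sqrt N/2$ to the sum. By Cauchy–Schwarz, at least $c^2N/4$ items $j\in R_1$ have $j\in L_j$. The lists have total size at most $4N/c^2$, so emptying those longer than $32/c^4$ affects at most $c^2N/8$ items. This proves Proposition 7 in the first case.

#### 2.1.3 Attack records with $N\ge C_0d$

Now $A$ is generated by only $Nd$ random numbers, which may be far fewer than $\eta N^2$. Bob instead searches for a map between feature spaces, and uses his seeds to create more equations. Put $\nu=d^{-1/3}$ and fix an even integer $\ell\ge3/\alpha$. For large $C_0$, (d) gives $\|X\|\le2\sqrt N$.

**Clean the release.** Alice may have buried the signal under clusters or other structure. Bob removes it using the convex set
$$\mathcal K=\{H:\ 0\preceq H\preceq(4N/d)I,\quad H_{jj}\le2,\quad |H_{jl}|\le\nu\text{ for }j\ne l\}.$$
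This set does not depend on how the items are named. By (d) it contains $G=D_RXX^\top D_R/d$, and $\langle B,G\rangle\ge\varepsilon N^2/\sqrt d$.

Bob computes the $H\in\mathcal K$ of least Frobenius norm subject to $\langle B,H\rangle\ge\varepsilon N^2/\sqrt d$. Since $G$ is feasible and $\|B\|_F\le N$,
$$\langle H,G\rangle\ge\|H\|_F^2\ge\varepsilon^2N^2/d .$$
Let $Y=(dH)^{1/2}$, with rows $y_j$. Then $\|Y\|\le2\sqrt N$ and $\|y_j\|^2\le2d$. The hidden map is
$$Q=\frac1{4N}X^\top D_RY,\qquad\|Q\|\le1 .$$
With $r_{ij}=x_i^\top Qy_j/d$, we have
$$\sum_{j\in R}r_{jj}=\frac d{4N}\langle G,H\rangle\ge\frac{\varepsilon^2N}4.\tag{1}$$

**Build correlated tuples.** Bob assigns each attribute independently and uniformly to one of three blocks. This splits each record as $x_i=p_i+u_i+v_i$, where the three parts have disjoint supports.

He then draws independent uniform records $t_{k,s}$ for $k\le K$ and $s\le\ell$. For each, he guesses whether it lies in $R$ and, if so, its item. He forms the weights
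$$w_k(i)=\prod_{s\le\ell}\frac{\langle p_i,p_{t_{k,s}}\rangle}{\sqrt d},\qquad w'_k(j)=\prod_{s\le\ell}\mathbf 1[t_{k,s}\in R]\,\frac{\langle y_j,y_{t_{k,s}}\rangle}{\sqrt d},$$
and the matrices
$$S^0_k=\frac1{\sqrt{Nd}}\sum_iw_k(i)\,u_iv_i^\top,\qquad T_k=\frac1{\sqrt{Nd}}\sum_jw'_k(j)\,y_jy_j^\top .$$
Define $S_k$ like $S^0_k$, but with each $w_k(i)$ clipped to $[-h,h]$. The tuples $S^0$ and $S$ do not depend on $B$ or $\pi$. Let $\mathcal E$ be the event that $S$ is $(\zeta,c)$-rigid on $[d]\times[N]$ and $\|S\|_F\le3\sqrt{Kd}$.

**Lemma 8.** *For all $\xi,\zeta\in(0,1)$ there are constants $h,K,c,C_0$ such that the following holds when $N\ge C_0d$. With probability $1-o(1)$ over $X$ and the split,*
$$\mathbb E_{\rm seeds}\|S^0-\mathbf 1_{\mathcal E}S\|_F^2\le\xi Kd .$$

We choose $\xi$ and $\zeta$ below, in terms of $\varepsilon$ and $\ell$ only. With probability $1-o(1)$ over $X$, at least half of the splits satisfy the conclusion of Lemma 8. Fix such an $X$.

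**Bound the signal.** Define $r^p_{ij},r^u_{ij},r^v_{ij}$ by replacing $x_i$ in $r_{ij}$ with $p_i,u_i,v_i$. Over the split, each is a sum of independent terms with total mean $r_{ij}/3$. The squared ranges of the terms sum to at most $2\log^2N/d$. By Hoeffding's inequality, all $3N^2$ quantities are within $\nu$ of their means with probability $1-o(1)$. Fix a split that satisfies both this and Lemma 8. Bob draws such a split with probability at least $1/3$.

The seeds are independent, so $\mathbb E[w_k(i)w'_k(j)]=(4r^p_{ij})^\ell$. Therefore
$$\mathbb E\langle S^0_k,QT_kQ^\top\rangle=4^\ell\,\frac dN\sum_{i,j}(r^p_{ij})^\ell\,r^u_{ij}\,r^v_{ij}.$$
If $|r_{ij}|\ge6\nu$, the three quantities have the same sign and absolute value at least $|r_{ij}|/6$. Otherwise they have absolute value at most $3\nu$. Since $\ell$ is even, every summand is at least $(r_{ij}/6)^{\ell+2}-2(3\nu)^{\ell+2}$. Thus false pairs cannot cancel the true ones.

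We have $N\nu^{\ell+2}=o(1)$. Keeping the positive terms with $i=j\in R$, and using (1) and Jensen's inequality, we get for large $N$
$$\mathbb E\langle S^0_k,QT_kQ^\top\rangle\ge\delta d,\qquad\text{where }\delta=(\varepsilon^2/24)^{\ell+2}.\tag{2}$$

**Bound the norm.** We have $\mathbb E[w'_k(j)w'_k(l)]=W_{jl}^\ell$, where $W=\frac dNHD_RH$ satisfies $0\preceq W\preceq4H$. Entrywise products of positive semidefinite matrices are monotone in each factor, by the Schur product theorem. Hence
$$\mathbb E\|T_k\|_F^2=\frac dN\sum_{j,l}W_{jl}^\ell H_{jl}^2\le4^\ell\frac dN\sum_{j,l}H_{jl}^{\ell+2}\le b^2d,\qquad\text{where }b^2=8^{\ell+1}.\tag{3}$$
The last step uses the entrywise bounds enforced by cleaning.

**Decode.** Set $\xi=(\delta/4b)^2$, $b_1=12b^2/\delta$ and $\zeta=\delta/(8b_1)$. Let
$$V=\frac{\mathbf 1_{\mathcal E}}{Kd}\sum_k\langle S_k,QT_kQ^\top\rangle,\qquad\beta=\frac{\|T\|_F}{\sqrt{Kd}} .$$
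By (2), (3), Lemma 8 and Cauchy–Schwarz, $\mathbb EV\ge\delta-b\sqrt\xi=3\delta/4$. Since $|V|\le3\beta$, the event $\beta>b_1$ contributes at most $3b^2/b_1=\delta/4$ to this expectation. So with probability at least $\delta/(12b_1)$ we have both $V\ge\delta/4$ and $\beta\le b_1$.

In that case $\mathcal E$ holds, and Lemma 5 applies to $S$ and $T/b_1$. Bob guesses a basis element and its sign, and obtains $Z$ with $\|Z\|_F=1$ and $\langle Z,Q\rangle\ge c\sqrt d$. The vectors $f_j=Zy_j$ satisfy
$$\sum_j\|f_j\|^2\le4N,\qquad\sum_{j\in R}\langle x_j,f_j\rangle\ge4cN\sqrt d .$$

Let $L_j=\{i:\langle x_i,f_j\rangle>c\sqrt d\,\|f_j\|\}$. By (d) and (F1), $|L_j|=O(1)$. Items with $j\notin L_j$ contribute at most $2cN\sqrt d$ to the last sum. By Cauchy–Schwarz and $\|x_j\|^2\le2d$, at least $c^2N/2$ items $j\in R$ have $j\in L_j$.

Bob made a constant number of guesses, so all are correct with probability at least $N^{-O(1)}$. This completes the proof of Proposition 7. ∎

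### 2.2 Boost to a near-optimal matching

Let $\sigma$ be a permutation that maximizes $\mathrm{val}$. We describe a run that finds a permutation of value at least $\mathrm{val}(\sigma)-12\varepsilon$ with probability at least $N^{-O(1)}$. Bob repeats it polynomially many times and keeps the best result, which proves Theorem 1.

#### 2.2.1 Grow the lists

Start with empty lists, and let $R=\{j:\sigma(j)\notin L_j\}$ at each stage. Suppose some $R'\subseteq R$ has $|\mathrm{val}(\sigma|_{R'})|\ge\varepsilon$. Bob guesses the sign, runs Proposition 7 on $B$ or $-B$, and adds the output to his lists. He does not need to know $R'$ to do this.

Each successful round removes at least $c_1N$ items from $R$. There are thus at most $1/c_1$ rounds, and Bob guesses their number. At the end the lists have size $O(1)$ and
$$|\mathrm{val}(\sigma|_{R'})|<\varepsilon\qquad\text{for all }R'\subseteq R.\tag{4}$$

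#### 2.2.2 Add items that align with the listed ones

Short lists make the sampling step of [AFK02] affordable. Suppose a partial matching $\pi$ is contained in lists of size $s=O(1)$. Bob draws $O(\varepsilon^{-2}\log N)$ independent uniform items $l$. For each, he guesses $\pi(l)\in L_l$ or that $l\notin\operatorname{dom}\pi$. All guesses are correct with probability $(s+1)^{-O(\log N)}=N^{-O(1)}$. By (a) and Bernstein's inequality, with probability $1-o(1)$ the sample averages then give a matrix $\hat F$ with
$$|\hat F_{ij}-F^\pi_{ij}|\le\varepsilon\qquad\text{for all }i,j.\tag{5}$$

Apply this to $\pi=\sigma|_U$, where $U=[N]\setminus R$. Add to $L_j$ every $i$ with $\hat F_{ij}\ge2\varepsilon$. For such an $i$, row $i$ of $A$ has inner product at least $\varepsilon N$ with a vector of norm at most $\sqrt N$ that depends only on $j$. By (a) and (F1), the lists still have size $O(1)$.

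Let $R'\subseteq R$ consist of the items whose true record was just added. Every $j\in R\setminus R'$ has $F^\pi_{\sigma(j)j}<3\varepsilon$. By (4),
$$\mathrm{val}(\sigma)-\mathrm{val}(\sigma|_{U\cup R'})=\mathrm{val}(\sigma|_R)-\mathrm{val}(\sigma|_{R'})+\frac2N\sum_{j\in R\setminus R'}F^\pi_{\sigma(j)j}\le8\varepsilon .$$

#### 2.2.3 Round to a permutation

Now let $\pi=\sigma|_{U\cup R'}$, and sample again to obtain (5) for this $\pi$. Bob solves a linear program over nonnegative matrices $z$ whose row and column sums are at most $1$:
$$\text{maximize }\ \frac1N\sum_{i,j}z_{ij}\hat F_{ij}\qquad\text{subject to}\qquad\Big|\frac1N\sum_{i',l}z_{i'l}A_{ii'}B_{jl}-\hat F_{ij}\Big|\le\varepsilon\ \text{ for all }i,j .$$
The indicator matrix of $\pi$ is feasible, with objective at least $\mathrm{val}(\pi)-\varepsilon$.

**Lemma 9** (after [AFK02])**.** *Given such a $z$ and polynomially many linear functions with coefficients in $[-\theta,\theta]$, a randomized polynomial-time algorithm finds, with probability $1-o(1)$, a partial matching on which every function is within $\theta N^{0.9}$ of its value at $z$.*

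Our coefficients are $O(\log N/N)$ by (a). Rounding therefore gives a partial matching $\hat\pi$ whose objective is at least $\mathrm{val}(\pi)-\varepsilon-o(1)$, with $|F^{\hat\pi}_{ij}-\hat F_{ij}|\le\varepsilon+o(1)$. Hence $\mathrm{val}(\hat\pi)\ge\mathrm{val}(\sigma)-10\varepsilon-o(1)$.

Bob extends $\hat\pi$ to a permutation $\hat\sigma$ uniformly at random. In $\mathbb EA^{\hat\sigma}$, the new entries are averages of $A$ over the unmatched records. The two blocks joining matched to unmatched items each have Frobenius norm at most $\|A\|$, and the remaining new block has Frobenius norm at most $\sqrt2\|A\|$. By (b), the expected change in value is $o(1)$. The change is bounded by a constant, so it is at least $-\varepsilon$ with probability $\Omega(\varepsilon)$. This proves Theorem 1. ∎

### 2.3 Hedge between matchings

We now prove Theorem 2, with $B$ again arbitrary. Let $a_\sigma=A^\sigma/\|A\|_F$ and $\bar B=B/\|B\|_F$. On the convex hull of the $a_\sigma$, consider
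$$\Phi(M)=\|M\|_F^2+\tfrac4\varepsilon\,\big(\rho-\langle M,\bar B\rangle\big)_+^2 .$$
This function is bounded, and its gradient is bounded and Lipschitz, with constants that depend only on $\varepsilon$.

Bob runs the Frank–Wolfe method, starting from any $a_\sigma$. At the current mixture $M$, let $g=\nabla\Phi(M)$. If $g=0$, he stops. Otherwise he applies Theorem 1 to $-g$ and finds a permutation $\pi$ that minimizes $\langle g,a_\pi\rangle$ within $\varepsilon/2$. The matrix $g$ depends on the data, which Theorem 1 permits.

If $\langle g,M-a_\pi\rangle>\varepsilon/2$, a small constant step toward $a_\pi$ lowers $\Phi$ by a constant. If not, he stops. After $O(1)$ steps he holds a mixture $M=\mathbb E_{\hat\sigma\sim\mu}a_{\hat\sigma}$ with
$$\langle g,a_\sigma-M\rangle\ge-\varepsilon\qquad\text{for all }\sigma .$$

Put $t=\langle M,\bar B\rangle$ and $u=(\rho-t)_+$, so that $g=2M-\frac8\varepsilon u\bar B$. If $\mathrm{align}(\sigma)\ge\rho$, then $u\langle\bar B,a_\sigma-M\rangle\ge u^2$. Using $\|M\|_F\ge|t|$ and $|t|+u\ge\rho$, we obtain
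$$\langle M,a_\sigma\rangle\ge t^2+\frac4\varepsilon u^2-\frac\varepsilon2\ge\frac{\rho^2}{1+\varepsilon/4}-\frac\varepsilon2\ge\rho^2-\frac{3\varepsilon}4 .$$
By Lemma 4(c), the left side equals $\mathbb E_\mu\,\mathrm{ov}(\hat\sigma,\sigma)^2+o(1)$. Repeating each call to Theorem 1 keeps the total failure probability below $2^{-N}$. ∎

## 3 Theoretical Insights

The conclusion of [CGJ+21] suggests that the structure which makes encodings trainable also helps an attacker tell them apart. We make this quantitative for predictors that are linear in a few features, and then show that our guarantees are tight.

**Usefulness gives alignment.** We prove Corollary 3. Let $\Pi$ be the orthogonal projection onto the span of the $m$ feature columns, and let $X^\sigma$ have rows $x_{\sigma(j)}$. The accuracy assumption gives $\|\Pi X^\sigma\|_F^2\ge\gamma Nd$. Therefore
$$\langle A^\sigma,\Pi\rangle=\frac{\|\Pi X^\sigma\|_F^2-d\operatorname{tr}\Pi}{\sqrt d}\ge\frac{\gamma N\sqrt d}2 .$$
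Since $\|\Pi\|_F\le\sqrt{\kappa d}$, the choice $B=\Pi$ gives alignment at least $\gamma/(2\sqrt\kappa)-o(1)$. Theorem 2 now applies. Bob computes $\Pi$ without any labels on the items. ∎

**The expected score is tight.** Fix an integer $q$. Alice uses $q$ independent uniform permutations $\sigma_1,\dots,\sigma_q$, of which a uniformly random one is the true matching. She releases the similarities $B=\sum_tA^{\sigma_t}$. For records, she can do this by publishing the concatenations $(x_{\sigma_1(j)},\dots,x_{\sigma_q(j)})$.

By Lemma 4(c), with probability $1-o(1)$ every $\sigma_t$ has alignment $1/\sqrt q+o(1)$. Two of these permutations agree in one position on average. So even if Bob is told all $q$ of them, his expected score is at most $N/q+O(1)$.

**The best score in a short list is tight.** Fix any $\rho\in(0,1]$. Alice keeps the similarities among $\lfloor\rho N\rfloor$ records and makes all other items blank. By (6) in Appendix A, the alignment is $\rho+o(1)$. Blank items can be matched only by chance. Hence the best of any $O(1)$ guesses has expected score at most $\rho N+O(1)$.

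## 4 Conclusion

**Redesigning the encoder does not help while the alignment remains.** For the data of §1.1, no choice of architecture, key or added noise prevents re-identification if Bob can still compute a matrix with constant alignment.

**Only the data need to be random.** Rigidity is a property of the plaintext side alone. The regularity we need on the released side is imposed by the attacker, through truncation and cleaning.

**Limitations.** We assume independent attributes with $d\ge N^\alpha$, or a dense random network, and prove nothing about natural images. The exponent of the running time grows as $\varepsilon$ and $\alpha$ shrink, and is far too large for practice. We do not treat vanishing alignment, or attackers who lack the plaintext dataset.

## A Omitted Proofs

### A.1 Proof of Lemma 4

**Part (d)** follows from the standard norm bound for matrices with independent subgaussian rows [Ver18, Theorem 4.6.1], Bernstein's inequality, and union bounds using $d\ge N^\alpha$.

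**Parts (a) and (b).** For records, condition on two records $x_i,x_{i'}$ that satisfy (d). In both models, the pairs $(A_{il},A_{i'l})$ for $l\notin\{i,i'\}$ are then independent, with $(1+o(1))$-subgaussian coordinates. Direct computation gives
$$\mathbb EA_{il}^2=1+o(1),\quad\mathbb Ee^{|A_{il}|}\le3.5,\quad\mathbb EA_{il}A_{i'l}=o(1),\quad\mathbb E(A_{il}^2-1)(A_{i'l}^2-1)=o(1).$$
All moments of these four variables are bounded. By Rosenthal's inequality for the twelfth moment, each average over $l$ is within $N^{-1/4}$ of its mean, except with probability $O(N^{-3})$. For the statements about a single row, condition on $x_i$ alone. A union bound gives (a).

By (a), every row of $A^2$ has absolute sum $o(N^2)$, which gives (b). The same argument applies to the matrix $(A_{il}^2-1)$, whose rows have squared norm $O(N)$ and pairwise inner products $o(N)$. Its operator norm is thus $o(N)$, and so
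$$\sum_{i,l\in U}A_{il}^2=|U|^2+o(N^2)\qquad\text{for all }U\subseteq[N].\tag{6}$$

**Part (c).** We may take $\sigma$ to be the identity. Let $U$ be the set of fixed points of $\pi$. For $P\subseteq[N]$, let $\Delta(\pi,P)$ be the sum of $A_{il}A_{\pi(i)\pi(l)}$ over the ordered pairs with $i\in P$ and $l,\pi(i),\pi(l)\notin P$.

Take $P$ uniformly at random, and set aside the $O(N)$ pairs with $l\in\{i,\pi(i),\pi^{-1}(i)\}$. A pair with $i\in U$ is never counted. A pair with $i\notin U$ is counted with probability $1/16$ if $l\notin U$, and with probability $1/8$ if $l\in U$. Since $A$ is symmetric and $|A_{il}|\le\log(4N)$,
$$\langle A,A^\pi\rangle=\sum_{i,l\in U}A_{il}^2+16\,\mathbb E_P\Delta(\pi,P)+O(N\log^2N).$$

Now fix $(\pi,P)$ and condition on the data outside $P$. Then $\Delta$ is a linear form in $D_PAD_{P^c}$, with coefficient norm at most $\|D_{P^c}AD_{P^c}\|_F$. Consider the event that this norm is at most $2N$ and that the $\lambda$ of (F2) satisfies $\lambda^2\le CN^{1-\alpha}$. This event depends only on the conditioned data, and it is implied by (a) and (d). On it,
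$$\Pr\big[|\Delta|>N^{2-\alpha/4}\big]\le2\exp(-N^{1+\alpha/2}/C).$$
A union bound over the $2^NN!$ pairs $(\pi,P)$, together with (6), proves (c). ∎

### A.2 Proof of Lemma 6

Write $\|\cdot\|_p$ for the Schatten norm. We use two published inequalities.

- *Noncommutative Khintchine* [LP86]. For independent $\mathcal N(0,1)$ variables $g_a$,
$$\mathbb E\Big\|\sum_ag_aZ_a\Big\|_8^8\le C\max\Big\{\operatorname{tr}\Big[\Big(\sum_aZ_aZ_a^\top\Big)^4\Big],\ \operatorname{tr}\Big[\Big(\sum_aZ_a^\top Z_a\Big)^4\Big]\Big\}.$$
- *Norms of subgaussian vectors* [HKZ12]. If $x$ is $\lambda$-subgaussian and $\Psi$ is a fixed linear map, then $\|\Psi x\|\le\lambda(\|\Psi\|_F+\|\Psi\|\sqrt{2t})$ with probability at least $1-e^{-t}$.

Let $\tau$ be a large integer, and put $c=1/\tau$ and $s=\tau^6$. By the usual net argument, $\|S_k\|\le C\lambda$ for all $k$ with probability $1-o(1)$. Assume this. We replace each channel by $s$ bounded matrices, in the manner of Maurey's empirical method, and then take a union bound.

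**Truncate.** Fix a channel $\mathcal Z$ with $\|J_{\mathcal Z}\|_F\le n/\tau$. Let $Z=\sum_ag_aZ_a$ and $z=\operatorname{vec}(Z)$. Then $(\mathbb EZ^\top S_kZ)_k=\mathcal Z(S)$ and $\mathbb Ezz^\top=J_{\mathcal Z}$.

Both sums in the Khintchine bound are at most $I$ and have trace at most $n$. So $\mathbb E\|Z\|_8^8\le Cn$. Since $Z$ has rank at most $n$, also $\mathbb E\|Z\|_4^4\le Cn$.

Let $\bar Z$ be $Z$ with its singular values clipped at $\tau$, and let $\bar z=\operatorname{vec}(\bar Z)$. Then $\|Z-\bar Z\|_4^4\le\|Z\|_8^8/\tau^4$. Hence $\omega=\|Z\|_4\|Z-\bar Z\|_4$ has mean at most $C\sqrt n/\tau$. Hölder's inequality gives
$$\|Z^\top S_kZ-\bar Z^\top S_k\bar Z\|_F\le C\lambda\omega,\qquad\|zz^\top-\bar z\bar z^\top\|_F\le2\sqrt n\,\omega .$$

**Sample.** Take independent copies $Z^{(1)},\dots,Z^{(s)}$ of $Z$, and form the family $\mathcal W=(\bar Z^{(t)}/\sqrt s)_{t\le s}$. We always have $\|\bar Z^\top S_k\bar Z\|_F\le C\lambda\tau^2\sqrt n$ and $\|\bar z\bar z^\top\|_F\le\tau^2n$. Averaging divides the root mean square deviations by $\sqrt s=\tau^3$. By Markov's inequality, some outcome satisfies
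$$\|\mathcal Z(S)\|_F\le\|\mathcal W(S)\|_F+\frac{C\lambda\sqrt{Kn}}\tau,\qquad\|J_{\mathcal W}\|_F\le\frac{Cn}\tau,\tag{7}$$
as well as $\sum_t\|Z^{(t)}\|_F^2\le4sn$.

**Discretize.** In case (i), multiply all the $Z^{(t)}$ on the right by one orthogonal matrix so that only their first $sn$ columns can be nonzero. This does not change the norms in (7). After adding or deleting zero columns, the tuple $(Z^{(t)})$ lies in a fixed space of dimension $D=s^2n^2$.

In case (ii), every $Z^{(t)}$ is supported on $\Omega$. The tuple therefore lies in one of at most $(e/\eta)^{\eta n^2}$ spaces, each of dimension $D\le s\eta n^2$.

In each space, the ball of radius $2\sqrt{sn}$ has a $(\sqrt n/\tau^2)$-net with at most $(5\tau^5)^D$ points. Clipping singular values is the Euclidean projection onto a convex set, so it is $1$-Lipschitz in Frobenius norm. Moving the tuple to a nearby net point therefore changes $\mathcal W(S)$ by at most $C\lambda\sqrt{Kn}/\tau$ and $J_{\mathcal W}$ by at most $2n/\tau$.

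Thus (7) holds, with a larger $C$, for some $\mathcal W$ in a finite collection that does not depend on $S$ or $\mathcal Z$. Choose $K_0$ large and $\eta$ small in terms of $\tau$. In both cases the collection then has at most $\exp(Kn^2/\tau^6)$ members.

**Take the union bound.** Fix a member $\mathcal W$ with $\|J_{\mathcal W}\|_F\le Cn/\tau$. The linear map $S\mapsto\mathcal W(S)$ has operator norm at most $\tau^2$. Its squared Frobenius norm is
$$K\sum_{W,W'\in\mathcal W}\langle W,W'\rangle^2=K\|J_{\mathcal W}\|_F^2.$$
Apply [HKZ12] with $t=2Kn^2/\tau^6$. With probability $1-o(1)$, all such members satisfy $\|\mathcal W(S)\|_F\le C\lambda\sqrt{Kn}/\tau$. By (7), taking $\tau\ge C\lambda/\zeta$ completes the proof. ∎

### A.3 Proof of Lemma 8

Take $K=K_0$ and $c$ from Lemma 6 with $\lambda=2$. We bound the two terms in
$$\|S^0-\mathbf 1_{\mathcal E}S\|_F^2\le2\|S^0-S\|_F^2+2\|S\|_F^2\,\mathbf 1_{\mathcal E^c}.$$

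**Clipping.** Let $g_{it}=\langle p_i,p_t\rangle/\sqrt d$. With probability $1-o(1)$, all $p_i,u_i,v_i$ have squared norm at most $d$. As in §A.1, we may also assume $\frac1N\sum_{t\ne i}g_{it}^4\le4$ for every $i$. Then $g_{ii}^2\le d$ and $\frac1N\sum_tg_{it}^2\le3$.

Fix $k$, let $\bar w_k(i)$ be the clipped weight, and put $e_i=w_k(i)-\bar w_k(i)$ and $\Gamma_{ij}=\mathbb E_{\rm seeds}\,e_ie_j$. If none of the $\ell$ seeds equals $i$, use $e_i^2\le w_k(i)^4/h^2$. Otherwise use $e_i^2\le w_k(i)^2$. This gives
$$\Gamma_{ii}\le\frac{4^\ell}{h^2}+\ell\,3^{\ell-1}\frac dN\le\frac\xi4$$
for large $h$ and $C_0$. Hence $|\Gamma_{ij}|\le\xi/4$ for all $i,j$. Now
$$\mathbb E_{\rm seeds}\|S_k^0-S_k\|_F^2=\frac1{Nd}\sum_{i,j}\Gamma_{ij}\langle u_i,u_j\rangle\langle v_i,v_j\rangle .$$
The diagonal terms contribute at most $\xi d/4$. The matrix $\Gamma$ depends only on the $p_i$. Given the split and the $p_i$, the terms for distinct unordered pairs $\{i,j\}$ are centered and uncorrelated. Their total has variance $O(1)$, so it is $o(d)$ with probability $1-o(1)$.

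**Rigidity.** With probability $1-o(1)$, the seeds are distinct, and their vectors satisfy $\|p_t\|^2/d=1/3+o(1)$ and $\langle p_t,p_{t'}\rangle=o(d)$ for $t\neq t'$. Condition on the split, the seeds and these vectors.

For records $i$ that are not seeds, the vectors $(g_{it})_t\in\mathbb R^{K\ell}$ are independent and identically distributed. By the central limit theorem their law tends to $\mathcal N(0,I/3)$. Clipping is odd, bounded and continuous, and different $k$ use different seeds. So the law of large numbers gives, with probability $1-o(1)$,
$$\frac1N\sum_i\bar w(i)\bar w(i)^\top\preceq(1+o(1))I_K,\qquad\text{where }\bar w(i)=(\bar w_k(i))_{k\le K}.$$

Condition on all the $p_i$. Let $M$ be the $N\times Kd$ matrix with rows $\bar w(i)\otimes v_i/\sqrt N$. For a unit vector $\theta$, the quantity $\|M\theta\|^2$ is an average of $N$ independent variables with subexponential norm $O(Kh^2)$, and its mean is at most $1+o(1)$. By Bernstein's inequality it exceeds $2$ with probability at most $e^{-c'N}$, where $c'$ depends only on $K$ and $h$. A union bound over a $\frac14$-net of size $9^{Kd}$ gives $\|M\|\le2$ with probability $1-o(1)$, once $C_0$ is large.

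Now condition on the $v_i$ as well. For any tuple $E$,
$$\sqrt d\,\langle S,E\rangle=\frac1{\sqrt N}\sum_i\Big\langle u_i,\sum_k\bar w_k(i)E_kv_i\Big\rangle .$$
This is a linear form in independent standard variables, and its coefficients have norm at most $\|M\|\|E\|_F$. So $\sqrt d\,S$ is $2$-subgaussian. Lemma 6(i) gives rigidity, and [HKZ12] applied to the identity map gives $\|S\|_F\le3\sqrt{Kd}$. Hence $\Pr[\mathcal E^c]=o(1)$.

Finally, each entry of $S$ has fourth moment $O(h^4/d^2)$, so $\mathbb E\|S\|_F^4=O(d^2)$. By Cauchy–Schwarz, $\mathbb E\big[\|S\|_F^2\mathbf 1_{\mathcal E^c}\big]=o(d)$. By Markov's inequality, the expectation over the seeds alone is $o(d)$ with probability $1-o(1)$ over $X$ and the split. The total is at most $\xi Kd/2+o(d)\le\xi Kd$. ∎

### A.4 Proof of Lemma 9

We follow the merging argument of [AFK02]. Write $z$ as a convex combination of at most $N^2+1$ partial matchings, and merge them in pairs along a binary tree of depth $O(\log N)$.

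To merge two matchings with relative weights $p$ and $1-p$, first keep their common edges. Their symmetric difference is a union of paths and cycles. Delete $O(\sqrt N)$ edges so that every component has at most $\sqrt N$ edges. Independently in each component, keep the edges of the first matching with probability $p$, and otherwise keep those of the second.

The result is a partial matching. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every merge moves every function by $O(\theta N^{3/4}\sqrt{\log N})$ from the weighted average of its two inputs. Errors from earlier merges are averaged, so the total error is at most the depth times this bound. For large $N$ this is below $\theta N^{0.9}$. ∎
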